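\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\RN}{\R^{\N}}
\newcommand{\RF}{\R^{(\N)}}
\newcommand{\W}{\mathcal W}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\rif}{\operatorname{ri_f}}

\title{Strong duality in infinite convex optimization\\ under an algebraic relative interior condition}
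\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex programs with countably many inequalities and linear equations on an arbitrary Banach space. We prove that the infinite-sum duals of Hantoute, Kruger and L\'opez, with suitably scaled constraints, have no duality gap and are solvable under a purely algebraic relative interior condition. Neither a Slater point nor a closed range is needed. The condition is never void: every feasible problem satisfies it after an arbitrarily small shift of the right-hand side in a fixed direction. In particular, linear equations need no constraint qualification when the objective is continuous, and every countable system of linear equations has a weighted Hoffman error bound. The proofs rest on a new open mapping theorem. In reflexive spaces we also compute the dual value and give a necessary and sufficient condition for strong duality. This criterion fails in every nonreflexive space.
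\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, and let $\N$ be the disjoint union of two sets $I$ and $E$, one of which may be empty. We study the problem
\begin{equation}\tag{P}\label{P}
\inf\ f_0(x)\quad\text{subject to}\quad f_k(x)\le0\ \ (k\in I),\qquad f_k(x)=0\ \ (k\in E).
\end{equation}
The functions $f_k:X\to\R\cup\{+\infty\}$ $(k\in I\cup\{0\})$ are proper, convex and lower semicontinuous, and $f_k=\langle a_k,\cdot\rangle-b_k$ with $a_k\in X^*$, $b_k\in\R$ $(k\in E)$. The optimal value $v(\mathrm P)$ is assumed finite. Given $u\in\RN$, we call $x\in\dom f_0$ \emph{feasible for $u$} if $f_k(x)\le u_k$ $(k\in I)$ and $f_k(x)=u_k$ $(k\in E)$. The infimum of $f_0$ over these points is the \emph{value function} $v(u)$. It is convex, and $v(0)=v(\mathrm P)$.

With finitely many constraints, Lagrange multipliers exist whenever $0$ is in the relative interior of $\dom v$ \cite[Section~29]{Roc}. This condition is sufficient, and it is also never void, since a nonempty convex set in $\R^n$ has relative interior points. Its usual substitutes in infinite dimensions lose one of these two properties. Conditions of Robinson--Ursescu or Attouch--Br\'ezis type \cite{Rob76,Urs,AB} are sufficient, but they ask $\dom v$ to generate a \emph{closed} subspace of a given space of right-hand sides, and they may fail for every right-hand side. The quasi-relative interior of Borwein and Lewis \cite{BL} is nonempty under mild assumptions, but it is not sufficient for infinitely many constraints, and neither is the intrinsic core \cite{GT}. Strong duality with finitely supported (Haar) multipliers again depends on closedness conditions \cite{GL,DGLV}. In algebraic duals, the multipliers are linear functionals that need not be given by sequences \cite{BMR}.

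Hantoute, Kruger and L\'opez \cite{HKL} recently proposed two Lagrangians for systems of inequalities:
\begin{equation}\label{HKL}
f_0+\sum_{k}\la_kf_k^+\qquad\text{and}\qquad
f_0+\limsup_{n}\sum_{k\le n}\la_kf_k+\la_\infty f_\infty,\quad\text{where } f_\infty:=\limsup_kf_k.
\end{equation}
They proved strong duality, with $\la\in\ell^\infty_+$ in the first case and $\la\in\ell^1_+$ in the second, under the Slater condition: $\sup_kf_k(\hat x)<0$ for some $\hat x\in\dom f_0$. See \cite{CHL} for a subsequent application to biconjugate relaxations, and \cite{GV} for a related dual, both under the same condition. The Slater condition excludes even a single equation, and without it the conclusion can fail. The following example is a variation on one in \cite{GT}.

\begin{example}\label{E1}
Let $X=\ell^2$, $E=\N$, $f_0(x):=x_1$ and $f_k(x):=x_k-\sqrt{(k+1)/k}\;x_{k+1}$. The equations say that $\sqrt k\,x_k$ does not depend on $k$. Hence $0$ is the only feasible point, and $v(\mathrm P)=0$. The point
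\[
y^k:=-\big(1,1/\sqrt2,\ldots,1/\sqrt k,0,0,\ldots\big)
\]
has $f_0(y^k)=-1$ and violates only the $k$th equation, with $f_k(y^k)=-1/\sqrt k$. Write each equation as two inequalities. For any bounded multipliers, both Lagrangians \eqref{HKL} are negative at $y^k$ for large $k$, and so, being positively homogeneous, they are unbounded below. The same is true of the Haar Lagrangian. The set $\dom v$ is a dense proper subspace of $\ell^2$, so the closedness conditions in $\ell^2$ fail for every right-hand side.
\end{example}

The first dual is defined in \cite{HKL} for arbitrary nonnegative weights, although only bounded ones are used there. We show that this freedom restores both properties of the finite theory. Let $\W:=(0,+\infty)^\N$, and denote the \emph{residuals} by $r_k:=f_k^+$ $(k\in I)$ and $r_k:=|f_k|$ $(k\in E)$. The first dual is
\begin{equation}\tag{D$^+$}\label{Dp}
\sup_{\la\in\W}\ \inf_{x\in X}\ \Big(f_0(x)+\sum_k\la_kr_k(x)\Big).
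\end{equation}
Let $M:=\{\mu\in\RN\mid\mu_k\ge0\ (k\in I)\}$, and call $(w,\mu)\in\W\times M$ \emph{admissible} if $\sum_k|\mu_k|/w_k<+\infty$. For such a pair, set
\[
X_w:=\Big\{x\in\dom f_0\ \Big|\ \sup_kw_kr_k(x)<+\infty\Big\},\qquad
L(x,\mu):=f_0(x)+\sum_k\mu_kf_k(x)\quad(x\in X_w).
\]
On $X_w$ the positive terms of the series are summable, so $L(x,\mu)\in[-\infty,+\infty)$ is well defined. The second dual is
\begin{equation}\tag{D}\label{D}
\sup_{(w,\mu)\ \mathrm{admissible}}\ \inf_{x\in X_w}\ L(x,\mu).
\end{equation}
For fixed $w$, this is the second Lagrangian in \eqref{HKL} for the rescaled constraints $w_kf_k$, with the $\ell^1$ multipliers $\mu_k/w_k$ and with $\la_\infty=0$. Indeed, under the convention $0\cdot(+\infty)=+\infty$, the term $0\cdot f_\infty$ is the indicator function of $\dom f_\infty$. Neither dual value exceeds $v(\mathrm P)$. By \emph{strong duality} we mean that both equal $v(\mathrm P)$ and both are attained.

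Our main result, Theorem~\ref{main}, gives strong duality in every Banach space under the following condition:
\begin{equation}\tag{Q}\label{Q}
\begin{array}{c}
\text{if $u$ is finitely supported and is a difference of two points of $\dom v$,}\\
\text{then $\de u\in\dom v$ for some $\de>0$.}
\end{array}
\end{equation}
Condition \eqref{Q} involves no topology. For finitely many constraints it is the relative interior condition. It is weaker than the Slater, Robinson, Attouch--Br\'ezis and intrinsic core conditions, and it is automatic for linear equations with a continuous objective. Moreover, it is never void.

In reflexive spaces we determine exactly when strong duality holds (Theorem~\ref{refl}). Call $\mu\in M$ a \emph{shadow price} if
\[
v(u)\ge v(0)-\langle\mu,u\rangle\quad\text{for all finitely supported }u.
\]
We prove that the optimal multipliers of \eqref{D} that close the gap are precisely the shadow prices, and that this property characterizes reflexivity.

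\paragraph{Notation and preliminaries}
The space $\RN$ carries the product topology. Its subspace of finitely supported sequences is $\RF$, the unit vectors are $e^k$, and $\R^n$ is identified with $\lin\{e^1,\ldots,e^n\}$. For $\la\in\W$ we write $\|u\|_\la:=\sum_k\la_k|u_k|$ and $\ell^1_\la:=\{u\mid\|u\|_\la<+\infty\}$, while $\|\cdot\|_1$ is the norm of $\ell^1$. The set $\W$ is directed by the coordinatewise order. For a convex set $K$, we put $\cone K:=\R_+K$. The \emph{intrinsic core} of $K$ consists of the points $b\in K$ for which $\cone(K-b)$ is a linear subspace. The symbols $i_C$, $d(\cdot,C)$, $f^*$ and $\partial_\eps f$ denote the indicator function, the distance, the conjugate and the $\eps$-subdifferential. We keep the convention $0\cdot(+\infty)=+\infty$ and use standard convex analysis as in \cite{Zal}.

Section~\ref{S2} contains the open mapping theorem and the Hoffman bound. The duality theorems are proved in Section~\ref{S3}. Section~\ref{S4} gives a multiplier rule involving only finite sums, and Section~\ref{S5} concludes.

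\section{An open mapping theorem for infinite sums}\label{S2}

In this section, $Z$ is a Fr\'echet space with defining seminorms $q_1\le q_2\le\cdots$, the set $G\subset Z$ is closed and convex with $0\in G$, and $A:Z\to\RN$ is continuous and linear. We put
\[
K:=A(G),\qquad Y:=\lin K,\qquad G_m:=\{g\in G\mid q_m(g)\le1\}.
\]
Every point of $G$ has a positive multiple in $G_m$. Since $Z$ is complete and $G_1$ is closed, convex and contains $0$,
\begin{equation}\label{cs}
g_m\in G_m,\quad\theta_m\ge0,\quad\sum_m\theta_m\le1\quad\Longrightarrow\quad\sum_m\theta_mg_m\text{ converges to a point of }G_1.
\end{equation}

Our aim is to show that every element of $Y$ which decays fast enough is a sum of finitely supported elements of $Y$. We start with linear algebra.

\begin{lemma}\label{L1}
Let $W$ be a linear subspace of $\RF$. There exist $p^k\in W\cap\R^k$ with $|p^k_k|\le1$ $(k\in\N)$ such that $z=\sum_kz_kp^k$ for all $z\in W$.
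\end{lemma}

\begin{proof}
Suppose that $p^1,\ldots,p^{k-1}$ have been chosen and the formula holds on $W\cap\R^{k-1}$, where $\R^0:=\{0\}$. If $W\cap\R^k\subset\R^{k-1}$, set $p^k:=0$. Otherwise, take $d\in W\cap\R^k$ with $d_k=1$ and set $p^k:=d-\sum_{i<k}d_ip^i$. The formula then holds for $d$, and hence on $W\cap\R^k=(W\cap\R^{k-1})+\R d$.
\end{proof}

For a nonempty symmetric convex set $B\subset\RN$, define
\[
B':=\Big\{z\in\RF\ \Big|\ \inf_{b\in B}\|z-b\|_\la=0\ \text{ for every }\la\in\W\Big\}.
\]
This set is also nonempty, symmetric and convex. Thus $\lin B=\bigcup_nnB$ and $\lin B'=\bigcup_nnB'$. The next lemma is the main step. It assumes no closedness or completeness.

\begin{lemma}\label{L2}
Let $B\subset\RN$ be nonempty, symmetric and convex, and let $(p^k)$ be given by Lemma~\ref{L1} for $W:=\lin B'$. There exists $\la\in\W$ such that
\[
y=\sum_ky_kp^k\quad\text{for all }y\in(\lin B)\cap\ell^1_\la,
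\]
the series converging absolutely in $\ell^1$.
\end{lemma}

\begin{proof}
Set $\la^0_k:=1+\|p^k\|_1$. The formula $Ry:=y-\sum_ky_kp^k$ defines a bounded operator $R:\ell^1_{\la^0}\to\ell^1$ which vanishes on $W$. For $n\in\N$, let
\[
S_n:=\{y\in nB\mid\|y\|_{\la^0}\le n,\ \|Ry\|_1\ge1\}.
\]
We claim that there is $\la^n\in\W$ such that
\begin{equation}\label{tail}
\sum_{k>n}\la^n_k|y_k|>1\quad\text{for all }y\in S_n.
\end{equation}
Suppose not. Then for every $\nu\in\W$ there is $y^\nu\in S_n$ with $\sum_{k>n}\nu_k|y^\nu_k|\le1$. The net $(y^\nu_1,\ldots,y^\nu_n)_{\nu\in\W}$ is bounded in $\R^n$, so it has a cluster point $z\in\R^n$. Given $\la\in\W$ and $\eps>0$, there is $\nu\ge\la/\eps$ such that $\sum_{k\le n}\la_k|y^\nu_k-z_k|<\eps$, and then $\|y^\nu-z\|_\la<2\eps$. This shows that $z\in nB'\subset W$, so $Rz=0$. The same estimate with $\la=\la^0$ and the continuity of $R$ give $\|Rz\|_1\ge1$. This contradiction proves the claim.

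Now set $\la_k:=\max_{0\le n<k}\la^n_k$. Suppose that $y\in(\lin B)\cap\ell^1_\la$ and $Ry\ne0$. After scaling, $\|Ry\|_1=1$, so $y\in S_n$ for all large $n$. By \eqref{tail}, $\sum_{k>n}\la_k|y_k|>1$ for all large $n$. This is impossible, because $y\in\ell^1_\la$.
\end{proof}

The vectors $p^k$ in Lemma~\ref{L2} are only limits of elements of $\lin B$. Completeness allows us to find them in $Y$ itself.

\begin{theorem}\label{struct}
There exist $\la\in\W$ and $p^k\in Y\cap\RF$ $(k\in\N)$ such that $Y\cap\ell^1_\la$ is closed in $\ell^1_\la$ and
\begin{equation}\label{exp}
y=\sum_ky_kp^k\quad\text{coordinatewise, for all }y\in Y\cap\ell^1_\la.
\end{equation}
\end{theorem}

\begin{proof}
The sets $B_m:=2^{-m}A(G_m-G_m)$ are symmetric and convex, and each of them spans $Y$. By \eqref{cs},
\begin{equation}\label{complete}
b^m\in B_m\ \ (m\in\N)\quad\Longrightarrow\quad\sum_mb^m\text{ converges coordinatewise to a point of }Y.
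\end{equation}
Lemma~\ref{L2}, applied to $B_m$, gives vectors $p^{m,k}$ $(k\in\N)$ and a weight $\la^m$. Choose $\gamma_{m,k}>0$ with $p^{m,k}\in\gamma_{m,k}B_m'$, and define recursively
\[
\la_k:=\max_{m\le k}\ \max\Big\{\la^m_k,\ \gamma_{m,k},\ \sum_{i<k}\la_i|p^{m,k}_i|\Big\}.
\]
Since $p^{m,k}\in\R^k$ and $|p^{m,k}_k|\le1$, we have $\|p^{m,k}\|_\la\le2\la_k$ for $k\ge m$. Hence, for each $m$ there is a number $c_m\ge m$ such that
\begin{equation}\label{cm}
\max\{\la^m_k,\ \gamma_{m,k},\ \|p^{m,k}\|_\la\}\le c_m\la_k\quad\text{for all }k\in\N.
\end{equation}

In the rest of the proof, closures are taken in $\ell^1_\la$. Let $V$ be the closure of $Y\cap\ell^1_\la$, and let $\overline B_m$ be the closure of $B_m\cap\ell^1_\la$. By definition, $B_m'\subset\overline B_m\subset V$.

Take $y\in Y\cap\ell^1_\la$. By \eqref{cm}, the series $\sum_ky_kp^{m,k}$ converges absolutely in $\ell^1_\la$. Also $y\in\ell^1_{\la^m}$, so the sum equals $y$ by Lemma~\ref{L2}. If $\|y\|_\la\le1/c_m$, then $\sum_k|y_k|\gamma_{m,k}\le1$. In that case all the partial sums lie in $B_m'$, and $y\in\overline B_m$. By density,
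\begin{equation}\label{almost}
\{y\in V\mid\|y\|_\la<1/c_m\}\subset\overline B_m\quad(m\in\N).
\end{equation}

We finish with the usual iteration from the proof of Banach's open mapping theorem. Given $y\in V$, choose $b^0\in Y\cap\ell^1_\la$ with $\|y-b^0\|_\la<1/c_1$. Using \eqref{almost}, choose successively $b^m\in B_m\cap\ell^1_\la$ such that
\[
\|y-b^0-b^1-\cdots-b^m\|_\la<1/c_{m+1}.
\]
Then $y=b^0+\sum_{m\ge1}b^m$, which belongs to $Y$ by \eqref{complete}. Thus $V=Y\cap\ell^1_\la$. In particular, $B_1'\subset Y$, and \eqref{exp} holds with $p^k:=p^{1,k}\in Y\cap\RF$.
\end{proof}

\begin{remark}
Formula \eqref{exp} remains valid if $\la$ is increased. If $Y\cap\RF=\{0\}$, it says that $Y\cap\ell^1_\la=\{0\}$. So a continuous linear image of a Fr\'echet space in $\RN$ which contains nonzero sequences of arbitrarily fast decay must contain a nonzero finitely supported sequence. We are not aware of an earlier statement of this fact.
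\end{remark}

For a convex set $C\subset\RN$, define its \emph{finitary relative interior} by
\[
\rif C:=\{b\in C\mid\lin(C-C)\cap\RF\subset\cone(C-b)\}.
\]
It contains the intrinsic core of $C$, and it is the usual relative interior when $C\subset\R^n$.

\begin{theorem}[Open mapping theorem]\label{open}
The following conditions are equivalent:
\begin{enumerate}
\item $0\in\rif K$;
\item for every neighbourhood $U$ of $0$ in $Z$, there exists $\la\in\W$ such that
\[
\{y\in Y\mid\|y\|_\la\le1\}\subset A(G\cap U).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (i) says that $Y\cap\RF\subset\cone K$. It follows from (ii), because $\|\cdot\|_\la$ is finite on $\RF$.

Assume (i). We may choose the seminorms so that $\{q_1\le1\}\subset U$. Take $\la$ and $(p^k)$ from Theorem~\ref{struct}. Since $\pm p^k\in\cone K$, there exist $\de_k>0$ and $g_k^\pm\in G_k$ with $Ag_k^\pm=\pm\de_kp^k$. Increase $\la$ so that $\la_k\ge1/\de_k$ for all $k$. Let $y\in Y$ and $\|y\|_\la\le1$. Put $g_k:=g_k^+$ if $y_k\ge0$ and $g_k:=g_k^-$ otherwise. By \eqref{cs},
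\[
g:=\sum_k\frac{|y_k|}{\de_k}\,g_k\in G_1\subset G\cap U,
\]
and $Ag=\sum_ky_kp^k=y$ by \eqref{exp}.
\end{proof}

The Robinson--Ursescu theorem \cite{Rob76,Urs} gives openness in a prescribed space, provided that $\cone K$ is a closed subspace of it. In Theorem~\ref{open}, the space $\ell^1_\la$ is part of the conclusion, and closedness is no longer an assumption.

We show next that condition (i) can always be met by moving the base point. The averaging argument is the one used for the quasi-relative interior in \cite{BL}. No separability is needed here, because $\RF$ has countable dimension.

\begin{proposition}\label{nonvoid}
The set $\rif K$ is nonempty. If $\bar u\in\rif K$, then $(1-s)u+s\bar u\in\rif K$ for all $u\in K$ and $s\in(0,1]$.
\end{proposition}

\begin{proof}
The space $Y\cap\RF$ is spanned by a sequence $(d^m)$. After scaling, $d^m=A(g_m-h_m)$ with $g_m,h_m\in G_m$. By \eqref{cs},
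\[
\bar u:=A\Big(\sum_m2^{-m}\,\frac{g_m+h_m}2\Big)\in K.
\]
Replacing the $m$th midpoint by $g_m$ or by $h_m$ shows that $\bar u\pm2^{-m-1}d^m\in K$. The convex cone $\cone(K-\bar u)$ therefore contains $Y\cap\RF$, that is, $\bar u\in\rif K$. For the second assertion, note that $\bar u+\de d\in K$ implies $(1-s)u+s\bar u+s\de d\in K$.
\end{proof}

The linear case of Theorem~\ref{open} extends Hoffman's error bound \cite{Hof} for equations to all countable systems.

\begin{corollary}\label{hoffman}
Let $(a_k)$ be any sequence in the dual of a Banach space $X$. There exists $\la\in\W$ such that, for every $b\in\RN$ for which $S_b:=\{x\mid\langle a_k,x\rangle=b_k\ (k\in\N)\}$ is nonempty,
\[
d(x,S_b)\le\sum_k\la_k|\langle a_k,x\rangle-b_k|\quad\text{for all }x\in X.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{open} with $G=Z=X$, $Ax:=(\langle a_k,x\rangle)_k$ and $U$ the closed unit ball. Here $K=Y$, so (i) holds. If $S_b\ne\emptyset$, then $y:=Ax-b\in Y$. If also $\|y\|_\la<+\infty$, then by homogeneity $y=Ah$ with $\|h\|\le\|y\|_\la$, and $x-h\in S_b$.
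\end{proof}

\begin{remark}
By the bipolar theorem, every $x^*$ of norm at most $1$ which vanishes on $\bigcap_k\ker a_k$ is then a weak$^*$ limit of finite sums $\sum_k\nu_ka_k$ with $|\nu_k|\le\la_k$. Approximation with restricted coefficients, and its description by duality, goes back to Davis and Fan \cite{DF}. Corollary~\ref{hoffman} shows that one sequence of bounds always serves all such $x^*$.
\end{remark}

\section{Duality without the Slater condition}\label{S3}

We first compare \eqref{Dp} and \eqref{D} with the dual problem associated with finitely supported perturbations:
\begin{equation}\tag{D$^{\rm f}$}\label{Df}
\sup_{\mu\in M}\ \inf_{u\in\RF}\ \big(v(u)+\langle\mu,u\rangle\big).
\end{equation}
The Haar dual pairs finitely supported multipliers with arbitrary perturbations. In \eqref{Df} these roles are exchanged.

\begin{proposition}\label{compare}
Let $\al\in\R$.
\begin{enumerate}
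\item If $\la\in\W$ and $f_0+\sum_k\la_kr_k\ge\al$ on $X$, then there is an admissible pair $(w,\mu)$ with $|\mu_k|\le\la_k$ $(k\in\N)$ such that $L(\cdot,\mu)\ge\al$ on $X_w$.
\item If $(w,\mu)$ is admissible and $L(\cdot,\mu)\ge\al$ on $X_w$, then $f_0+\sum_k(w_k+|\mu_k|)r_k\ge\al$ on $X$, and $v+\langle\mu,\cdot\rangle\ge\al$ on $\RF$.
\end{enumerate}
Consequently, $v(\mathrm D^+)=v(\mathrm D)\le v(\mathrm D^{\rm f})\le v(\mathrm P)$, and \eqref{Dp} is solvable if and only if \eqref{D} is.
\end{proposition}

\begin{proof}
(i) The function $p(u):=\sum_{k\in I}\la_ku_k^++\sum_{k\in E}\la_k|u_k|$ is sublinear and continuous on $\ell^1_\la$. If $x$ is feasible for $u$, then $\sum_k\la_kr_k(x)\le p(u)$. Hence $v+p\ge\al$ on $\ell^1_\la$. By the Fenchel duality theorem, there is a linear functional $\ell\le p$ with $v+\ell\ge\al$ on $\ell^1_\la$. The inequality $\ell\le p$ implies that $\ell(u)=\sum_k\mu_ku_k$ with $\mu\in M$ and $|\mu_k|\le\la_k$.

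Set $w_k:=2^k\la_k$; the pair $(w,\mu)$ is admissible. For $x\in X_w$ and $m\in\N$, define
\begin{equation}\label{um}
u^m_k:=\begin{cases}f_k(x)&\text{if }k\le m\text{ or }k\in E,\\ f_k^+(x)&\text{otherwise.}\end{cases}
\end{equation}
Then $u^m\in\ell^1_\la$ and $x$ is feasible for $u^m$. Therefore $f_0(x)+\sum_k\mu_ku^m_k\ge\al$. Letting $m\to\infty$ gives $L(x,\mu)\ge\al$.

(ii) On $X_w$ we have $\mu_kf_k\le|\mu_k|r_k$, and off $X_w$ we have $f_0+\sum_kw_kr_k=+\infty$. This gives the first inequality. If $x$ is feasible for $u\in\RF$, then $x\in X_w$ and $\mu_kf_k(x)\le\mu_ku_k$ for all $k$. This gives the second.
\end{proof}

Condition \eqref{Q} says exactly that $0\in\rif(\dom v)$. We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ be an arbitrary Banach space.
\begin{enumerate}
\item If \eqref{Q} holds, then
\[
v(\mathrm P)=\max_{\la\in\W}\ \inf_X\Big(f_0+\sum_k\la_kr_k\Big)=\max_{(w,\mu)\ \mathrm{admissible}}\ \inf_{X_w}L(\cdot,\mu).
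\]
Moreover, let $F$ be the set of points feasible for $0$, and let $\hat x\in F$. Then there is $\la\in\W$ such that
\begin{equation}\label{eb}
d(x,F)\le(1+\|x-\hat x\|)\sum_k\la_kr_k(x)\quad\text{for all }x\in\dom f_0.
\end{equation}
\item Whether or not \eqref{Q} holds, there is $\bar u\in\RN$ such that, for all $u\in\dom v$ and $s\in(0,1]$, the problem with right-hand side $(1-s)u+s\bar u$ satisfies \eqref{Q}. Strong duality holds for each of these problems whose value is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\hat x\in F$. In the Fr\'echet space $Z:=X\times\R\times\RN$, consider
\[
G:=\{(h,\beta,u)\mid\hat x+h\text{ is feasible for }u,\ \ f_0(\hat x+h)\le f_0(\hat x)+\beta\},\qquad A(h,\beta,u):=u.
\]
The set $G$ is closed and convex, it contains $0$, and $A(G)=\dom v$.

(i) Apply Theorem~\ref{open} with $U:=\{(h,\beta,u)\mid\|h\|\le1,\ |\beta|\le1\}$, and let $\la$ be the resulting weight. Take $x\in\dom f_0$ and put $\rho:=\sum_k\la_kr_k(x)$. The estimates below are trivial if $\rho$ is $0$ or $+\infty$, so let $0<\rho<+\infty$.

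The point $x$ is feasible for the sequence $u$ given by $u_k:=f_k^+(x)$ $(k\in I)$ and $u_k:=f_k(x)$ $(k\in E)$, and $\|u\|_\la=\rho$. Thus $-u/\rho$ belongs to $\lin(\dom v)$ and has norm $1$. By the choice of $\la$, there is a point $x'$ feasible for $-u/\rho$ such that
\[
\|x'-\hat x\|\le1\quad\text{and}\quad f_0(x')\le f_0(\hat x)+1.
\]
As in Robinson's argument \cite{Rob75}, convexity gives $x'':=(x+\rho x')/(1+\rho)\in F$. Since $\|x-x''\|\le\rho\|x-x'\|$, we obtain \eqref{eb}. Furthermore,
\[
(1+\rho)\,v(\mathrm P)\le(1+\rho)f_0(x'')\le f_0(x)+\rho\,(f_0(\hat x)+1).
\]
With $\kappa:=f_0(\hat x)+1-v(\mathrm P)\ge1$, this reads $f_0(x)+\kappa\rho\ge v(\mathrm P)$. So $\kappa\la$ solves \eqref{Dp} with value $v(\mathrm P)$. The assertion about \eqref{D} follows from Proposition~\ref{compare}.

(ii) The value function of the problem with right-hand side $b$ has domain $\dom v-b$. That problem therefore satisfies \eqref{Q} if and only if $b\in\rif(\dom v)$. Apply Proposition~\ref{nonvoid} and part (i).
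\end{proof}

\begin{corollary}\label{cases}
Strong duality holds in each of the following cases:
\begin{enumerate}
\item $0$ is in the intrinsic core of $\dom v$;
\item there is a feasible point $\hat x$ with $f_k(\hat x)<0$ for all $k\in I$, and either $E=\emptyset$ or $\hat x$ is interior to $C:=\{x\in\dom f_0\mid f_k(x)\le0\ (k\in I)\}$;
\item all the constraints are linear equations and $f_0$ is continuous on $X$ with real values.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (i) implies \eqref{Q}, and (iii) is a particular case of (ii). Assume (ii), and let $u\in\lin(\dom v)\cap\RF$. There is $h\in X$ with $u_k=\langle a_k,h\rangle$ for all $k\in E$; take $h=0$ if $E=\emptyset$. For small $\de>0$ we have $\hat x+\de h\in C$. By convexity, for small $\de$ we also have $f_k(\hat x+\de h)\le\de u_k$ for the finitely many $k\in I$ with $u_k\ne0$. Thus $\de u\in\dom v$, and \eqref{Q} holds.
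\end{proof}

When $E=\emptyset$, case (ii) also follows from \cite[Theorem~3.1]{HKL} by scaling. When $E\ne\emptyset$, it is the classical Slater theorem for inequalities and equations, with no closed range assumption on the equations.

\begin{remark}\label{uncountable}
If $X$ is separable, then \eqref{Q} gives strong duality for \eqref{Dp} with an arbitrary index set $T$ in place of $\N$. Let $C$ be the set of points that violate at most countably many constraints. Choose a countable set $T_0\subset T$ containing all the indices violated by the points of a countable dense subset of $C$. By lower semicontinuity, $C=\{x\mid r_t(x)=0\ (t\notin T_0)\}$, a closed convex set. The problem with objective $f_0+i_C$ and constraints indexed by $T_0$ has value function $v|_{\R^{T_0}}$, so it inherits \eqref{Q}. Take optimal weights for this problem, and put $\la_t:=1$ for $t\notin T_0$. The penalty is then infinite outside $C$, so these weights are optimal for the original problem.
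\end{remark}

By Proposition~\ref{compare}, strong duality implies the existence of a shadow price. We now decide when the converse holds.

\begin{theorem}\label{refl}
For a Banach space $X$, the following conditions are equivalent:
\begin{enumerate}
\item $X$ is reflexive;
\item for every problem \eqref{P} on $X$, and all $\mu\in M$ and $\al\in\R$ such that $v+\langle\mu,\cdot\rangle\ge\al$ on $\RF$, there is $w\in\W$ such that $(w,\mu)$ is admissible and $L(\cdot,\mu)\ge\al$ on $X_w$;
\item every problem \eqref{P} on $X$ which has a shadow price satisfies $v(\mathrm D)>-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We use a diagonal argument over a sequence of compact sets, of a kind going back to Hurewicz \cite{Hur}. Set $w^0_k:=2^k(1+|\mu_k|)$, and for $m\in\N$ let
\[
Q_m:=\{x\mid\|x\|\le m,\ \ w^0_kr_k(x)\le m\ (k\in\N)\},\qquad
L_m:=f_0+\sum_{k\le m}\mu_kf_k+\sum_{k>m}|\mu_k|r_k.
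\]
The set $Q_m$ is closed, bounded and convex, and $L_m$ is convex and lower semicontinuous on it. Hence
\[
C_m:=\{x\in Q_m\mid L_m(x)\le\al-1/m\}
\]
is weakly compact.

Every $x\in C_m$ violates infinitely many constraints. Otherwise, the sequence $u^m$ in \eqref{um} would be finitely supported, and $v(u^m)+\langle\mu,u^m\rangle\le L_m(x)<\al$. So the weakly lower semicontinuous function $\sup_{k>m}r_k$ is positive on $C_m$. By compactness, there is $\de_m>0$ such that $\sup_{k>m}r_k>\de_m$ on $C_m$. Define
\[
w_k:=\max\big(\{w^0_k\}\cup\{m/\de_m\mid 1\le m<k\}\big).
\]
The pair $(w,\mu)$ is admissible. Suppose that $x\in X_w$ and $L(x,\mu)<\al$. Since $L_m(x)\to L(x,\mu)$, we have $x\in C_m$ for all large $m$. For each such $m$, there is $k>m$ with $r_k(x)>\de_m$, and hence with $w_kr_k(x)>m$. This contradicts $x\in X_w$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that $X$ is not reflexive. By a theorem of James \cite{Jam}, there are bounded sequences $(z_j)\subset X$ and $(g_i)\subset X^*$ such that $g_i(z_j)=1$ for $i\le j$ and $g_i(z_j)=0$ for $i>j$. Let $X_0$ be the closed linear span of $(z_j)$. Then $g_i\to0$ pointwise on $X_0$. The functionals $h_i:=g_i-g_{i+1}$ satisfy $h_i(z_j)=1$ for $i=j$ and $h_i(z_j)=0$ otherwise. Consider the objective $f_0:=-h_1+i_{X_0}$ and the countable linear system
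\begin{align}
h_{2k}(x)&\le0&&(k\in\N),\label{c1}\\
2^{-k}h_1(x)-g_i(x)-2^ih_{2k}(x)&\le0&&(i,k\in\N).\label{c2}
\end{align}
If $x\in X_0$ violates only finitely many constraints, then for some $k$ it satisfies \eqref{c1} and satisfies \eqref{c2} for all $i$. Hence $2^{-k}h_1(x)\le g_i(x)\to0$, so $f_0(x)\ge0$. It follows that $v(\mathrm P)=0$ and that $\mu=0$ is a shadow price.

Now take any weights, and let $\la_k$ be the weight of the $k$th constraint in \eqref{c1}. Choose odd integers $j_k\ge3$ with $2^{-j_k}\max\{1,\la_k\}\le2^{-k-1}$, and set
\[
x:=z_1+\sum_k\big(2^{-k}z_{j_k}+2^{-j_k}z_{2k}\big)\in X_0.
\]
Then $h_1(x)=1$, $h_{2k}(x)=2^{-j_k}$ and $g_i(x)\ge0$. If $i\le j_k$, then $g_i(x)\ge2^{-k}$; if $i>j_k$, then $2^ih_{2k}(x)\ge1$. So $x$ satisfies all the constraints \eqref{c2}. The function minimized in \eqref{Dp} therefore takes at $x$ the value $-1+\sum_k\la_k2^{-j_k}\le-1/2$. By homogeneity, its infimum is $-\infty$. Thus $v(\mathrm D)=v(\mathrm D^+)=-\infty$, and (iii) fails.
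\end{proof}

Theorem~\ref{refl} and Proposition~\ref{compare} give the following complete description.

\begin{corollary}\label{iff}
Let $X$ be reflexive. With no constraint qualification,
\[
v(\mathrm D^+)=v(\mathrm D)=\sup_{\mu\in M}\ \inf_{u\in\RF}\big(v(u)+\langle\mu,u\rangle\big).
\]
Strong duality holds if and only if a shadow price exists. In that case, $\mu$ is the second component of a solution of \eqref{D} if and only if it is a shadow price.
\end{corollary}

In finite dimensions, strong duality can always be recovered by leaving a few constraints undualized. The classical reduction theorems based on Helly's theorem (see \cite{Bor}) assume a compact index set and a Slater-type condition. The following version needs neither, at the price of one condition on the decay of the residuals.

\begin{corollary}\label{helly}
Let $\dim X=n$. There exist $w\in\W$ and a set $H\subset\N$ with at most $n$ elements such that
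\[
v(\mathrm P)=\inf\{f_0(x)\mid x\in X_w,\ \ r_k(x)=0\ (k\in H)\}.
\]
\end{corollary}

\begin{proof}
Put $F_k:=\{x\mid r_k(x)=0\}$ and $N_m:=\{x\mid f_0(x)<v(\mathrm P)\}\cap\bigcap_{k>m}F_k$. The convex sets $N_m,F_1,\ldots,F_m$ have no common point, whereas $F_1,\ldots,F_m$ do. By Helly's theorem, there is $H_m\subset\{1,\ldots,m\}$ with at most $n$ elements such that $N_m\cap\bigcap_{k\in H_m}F_k=\emptyset$. Along a subsequence, the characteristic functions of $H_m$ converge pointwise to that of a set $H$ with at most $n$ elements.

Let $C:=\bigcap_{k\in H}F_k$. Suppose that $x\in C$ has $f_0(x)<v(\mathrm P)$ and that the set $J$ of constraints it violates is finite. For large $m$ in the subsequence, $x\in N_m$ and $H_m\cap J=H\cap J=\emptyset$, which contradicts the choice of $H_m$. Thus $\mu=0$ is a shadow price for the problem with objective $f_0+i_C$. Apply Theorem~\ref{refl}\,(ii).
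\end{proof}

The next example shows that some condition is needed for strong duality, even with arbitrary weights.

\begin{example}
(i) \emph{Equations cannot be replaced by inequalities in Corollary~\ref{cases}\,(iii).} Minimize $-x_1$ in $\R^2$ subject to $x_2\le0$ (the first constraint) and $2x_1/k-x_2-1/k^2\le0$ $(k\ge2)$. Then $v(0)=0$. For $s>0$, the point $(\sqrt s,s)$ is feasible for $se^1$, so $v(se^1)\le-\sqrt s$. There is no shadow price, and strong duality fails.

(ii) \emph{The quasi-relative interior cannot replace $\rif$ in Theorem~\ref{main}.} Let $X=\ell^2$, and let $f_0(x):=-\sqrt{1-\|x\|^2}$ on the closed unit ball and $f_0(x):=+\infty$ outside it. Impose the equations $x_k=b_k$, where $\|b\|=1$ and all $b_k>0$. The set $\cone(\dom v)$ contains $\{u\in\ell^2\mid\langle b,u\rangle<0\}$, which is dense in $\RN$. So $0$ is in the quasi-relative interior of $\dom v$ in $\RN$. However, $v(0)=0$ and $v(-se^1)=-\sqrt{2sb_1-s^2}$ for small $s>0$, so there is no shadow price.
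\end{example}

\section{Optimality conditions}\label{S4}

Approximate multiplier rules hold without any constraint qualification \cite{Thi,JLD}, but their multipliers may blow up as the tolerance tends to zero. Theorems~4.1 and~4.2 of \cite{HKL} give rules whose weights do not depend on the tolerance. They assume the Slater condition and the uniform lower semicontinuity property of \cite{HKL0}. We now remove both assumptions, with the error measured in the weak$^*$ topology instead of the norm.

\begin{theorem}\label{kkt}
Let $\bx\in\dom f_0$ be feasible for \eqref{P}, and let $\la\in\W$. The following conditions are equivalent:
\begin{enumerate}
\item $\bx$ minimizes $f_0+\sum_k\la_kr_k$ on $X$;
\item for every $\eps>0$ and every weak$^*$ neighbourhood $V$ of $0$ in $X^*$, there exist $n\in\N$ and $\nu\in M\cap\R^n$ such that $|\nu_k|\le\la_k$ $(k\le n)$,
\[
\sum_{k\le n}\nu_kf_k(\bx)\ge-\eps\qquad\text{and}\qquad V\cap\partial_\eps\Big(f_0+\sum_{k\le n}\nu_kf_k\Big)(\bx)\ne\emptyset.
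\]
\end{enumerate}
In particular, under \eqref{Q}, the point $\bx$ solves \eqref{P} if and only if {\rm(ii)} holds for some $\la\in\W$. If $X$ is reflexive, \eqref{Q} can be replaced here by the existence of a shadow price.
\end{theorem}

\begin{proof}
Put $\varphi_n:=f_0+\sum_{k\le n}\la_kr_k$ and $\varphi:=\sup_n\varphi_n$. These functions are proper, convex and lower semicontinuous, and $\varphi(\bx)=f_0(\bx)$.

(i)$\Rightarrow$(ii). The function $\psi:=\inf_n\varphi_n^*$ is convex, being a decreasing limit of convex functions, and its conjugate on $X$ is $\varphi$. By the biconjugation theorem, its weak$^*$ lower semicontinuous envelope is $\varphi^*$. By (i), $\varphi^*(0)=-f_0(\bx)$. Hence there exist $n\in\N$ and $x^*\in V$ with $|\langle x^*,\bx\rangle|\le\eps/2$ and $\varphi_n^*(x^*)\le-f_0(\bx)+\eps/2$. It follows that
\[
\varphi_n(x)-\langle x^*,x-\bx\rangle\ge f_0(\bx)-\eps\quad\text{for all }x\in X.
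\]
Apply Proposition~\ref{compare}\,(i) to the problem with objective $f_0-\langle x^*,\cdot-\bx\rangle$ in which the constraint functions with $k>n$ are replaced by zero. We obtain $\nu\in M\cap\R^n$ with $|\nu_k|\le\la_k$ such that
\[
f_0(x)+\sum_{k\le n}\nu_kf_k(x)\ge f_0(\bx)-\eps+\langle x^*,x-\bx\rangle\quad\text{for all }x\in X.
\]
(Outside the common domain, the left-hand side is $+\infty$.) Taking $x=\bx$ gives the first condition in (ii). Since $\sum_{k\le n}\nu_kf_k(\bx)\le0$, the same inequality shows that $x^*$ belongs to the $\eps$-subdifferential in (ii).

(ii)$\Rightarrow$(i). Fix $x\in\dom\varphi$ and $\eps>0$, and take $V:=\{x^*\mid|\langle x^*,x-\bx\rangle|<\eps\}$. With $\nu$ and $x^*$ provided by (ii),
\[
\varphi(x)\ge f_0(x)+\sum_{k\le n}\nu_kf_k(x)\ge f_0(\bx)+\sum_{k\le n}\nu_kf_k(\bx)+\langle x^*,x-\bx\rangle-\eps\ge f_0(\bx)-3\eps.
\]
Let $\eps\downarrow0$. The last assertions follow from Theorem~\ref{main} and Corollary~\ref{iff}.
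\end{proof}

\begin{example}
We return to Example~\ref{E1}, which is covered by Corollary~\ref{cases}\,(iii). For $x\in\ell^2$,
\[
x_1=\sum_{k\le n}\sqrt k\,f_k(x)+\sqrt{n+1}\,x_{n+1}\qquad\text{and}\qquad\liminf_n\sqrt n\,|x_n|=0.
\]
Hence $x_1=\sum_k\sqrt k\,f_k(x)$ whenever this series converges. Together with the test points $y^k$, this shows that $\la$ solves \eqref{Dp} if and only if $\la_k\ge\sqrt k$ for all $k$. On $\RF$ we have $v(u)=\sum_k\sqrt k\,u_k$, so the unique shadow price is $\mu_k=-\sqrt k$. With $w_k:=k^2$, the pair $(w,\mu)$ is admissible and $L(\cdot,\mu)$ vanishes on $X_w$. Thus it solves \eqref{D} with no duality gap.
\end{example}

\section{Conclusions}\label{S5}

For countably many constraints, the relative interior theorem of finite convex programming holds in every Banach space, once the infinite-sum duals of \cite{HKL} are allowed to rescale the constraints. The required condition is algebraic, and it is never void. The closed range assumption of the classical theory can always be replaced by a choice of scaling. In reflexive spaces, and only in them, finitely supported perturbations determine the dual value and all the multipliers.

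These results have limitations. The proofs do not give an explicit construction of the weights, which may have to grow quickly, and the set $X_w$ need not be dense. Lower semicontinuity is assumed, whereas the duality theorem of \cite{HKL} does not require it. In nonreflexive spaces, \eqref{Q} is only a sufficient condition. Finally, we do not know whether Corollary~\ref{hoffman} extends to uncountable systems in arbitrary nonseparable spaces.

\end{document}
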